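\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title[Saturation for Steklov Neural Network Operators]{Third-Order Approximation and Saturation for Steklov Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the saturation order in $C([a,b])$ of the Steklov neural network operators, for every order $r$ and every sigmoidal function that satisfies the assumptions of Karaman, Turgay and Acar. The best uniform rate that a non-constant function can have along the whole sequence is $n^{-1}$ for $r=1$, $n^{-3}$ for $r=2$, and $n^{-2}$ for every $r\geq3$. One explicit sigmoidal function attains all of these rates. Under a moment condition, we also prove matching direct and strong converse estimates by a modulus of smoothness.
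\end{abstract}

\maketitle

\section{Introduction}

The generalized sampling series
\[
\sum_{k\in\Z}f\left(\frac kw\right)\chi(wx-k),\qquad x\in\R,\ w>0,
\]
go back to Butzer and his school (see \cite{BS}). Their order of approximation is governed by the discrete moments of the kernel $\chi$. Acar and Draganov \cite{AD} proved a two-term strong converse inequality for these series and deduced their saturation class. In the Kantorovich and Durrmeyer versions \cite{BBSV,BM}, local means take the place of the samples. Costarelli \cite{C} used Steklov integrals $f_{r,h}$ of order $r$ instead, and obtained a high order of approximation under Strang--Fix type conditions on the kernel.

Neural network operators \cite{CS1,CS2} are the counterparts of these series on a bounded interval, with a kernel $\phi_\sigma$ generated by a sigmoidal function $\sigma$. This kernel is non-negative, so its second moment does not vanish, and the classical operators cannot approximate all quadratic polynomials with error $o(n^{-2})$. Higher orders have been reached by modifying the operators, as in \cite{CV}.

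Karaman, Turgay and Acar \cite{KTA} combined the two constructions in the Steklov neural network operators
\begin{equation}\label{eq:F}
F_n^r(f;x):=\frac{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor-r}f_{r,1/n}\left(\frac kn\right)\phi_\sigma(nx-k)}{\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor-r}\phi_\sigma(nx-k)},\qquad x\in[a,b].
\end{equation}
They gave convergence theorems and an error estimate of order $\omega(f;1/n)$. For a non-constant $f$ this estimate is never better than $n^{-1}$, and it does not show whether anything is gained by taking $r>1$.

In this paper we find how far that rate can be improved, keeping both the operators and the assumptions on $\sigma$. Put
\begin{equation}\label{eq:sr}
s_1=1,\qquad s_2=3,\qquad s_r=2\quad(r\geq3).
\end{equation}
For every $\sigma$ allowed in \cite{KTA}, the relation $\|F_n^rf-f\|_\infty=o(n^{-s_r})$ forces a continuous $f$ to be constant. On the other hand, the sigmoidal function
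\begin{equation}\label{eq:star}
\sigma_*(x):=\int_{-1}^1\frac{1-|t|}{1+e^{-2\pi(x-t)}}\,dt
\end{equation}
gives the error $O(n^{-s_r})$ for all smooth $f$ that are flat at $a$ and $b$. So the order $r=2$, and no other, can pass the barrier $n^{-2}$. The reason is that the Steklov integral of order two has the negative second moment $-7/12$, which can cancel the second moment of $\phi_\sigma$.

More precisely, we attach an index $d\in\{1,2,3\}$ to each pair $(r,\sigma)$. If $\phi_\sigma$ has a finite absolute moment of order $d$, we characterize the error by a modulus of smoothness of order $d$ (Theorems \ref{th:direct} and \ref{th:converse}). For the logistic function $d=1$ for all $r$, so the order of the estimate in \cite{KTA} cannot be improved for any single function. Theorem \ref{th:sat} gives the saturation order with no additional moment condition. When $\phi_\sigma$ decays slowly, the limit equation is non-local and the behaviour at the endpoints becomes essential.

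Several of our tools are adapted from elsewhere. Matching the moments of a kernel and of a sampling functional is the classical principle of quasi-interpolation (see \cite{SF}, and \cite{BM} for Durrmeyer series). Repeated averages of sigmoidal functions, as in \eqref{eq:star}, were used by Acu and Ra\c{s}a \cite{AR} to study shape preservation. From elliptic regularity theory we borrow the reduction of an inequality to a Liouville theorem by rescaling \cite{Si}, Campanato's iteration \cite{Ca}, and the maximum principle.

Section \ref{sec:pre} collects the notation and the moment identities. In Section \ref{sec:main} we first treat the example \eqref{eq:star}, then the direct and converse estimates, and finally saturation.

\section{Preliminaries}\label{sec:pre}

Fix $a<b$ and $r\in\mathbb N^+$. The space $C([a,b])$ of real continuous functions carries the sup norm. For $f\in C([a,b])$, let $\tilde f$ be the extension to $\R$ that equals $f(a)$ on $(-\infty,a]$ and $f(b)$ on $[b,\infty)$. We use the moduli
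\[
\omega_d(\tilde f;t):=\sup_{0<s\leq t}\ \sup_{x\in\R}|\Delta_s^d\tilde f(x)|.
\]
Note that $\omega_1(\tilde f;t)$ is the modulus of continuity $\omega(f;t)$, and that $\omega_d(\tilde f;t)\leq2^{d-1}\omega(f;t)$.

We call a non-decreasing function $\sigma$, with limits $0$ at $-\infty$ and $1$ at $+\infty$, \emph{admissible} if it satisfies the assumptions of \cite{KTA}. These are $\sigma(r+2)>\sigma(r)$ and
\begin{itemize}
\item[$(S1)$] $\sigma(x)+\sigma(-x)=1$ for all $x$;
\item[$(S2)$] $\sigma$ is of class $C^2$ on $\R$ and concave on $[0,\infty)$;
\item[$(S3)$] there is $\alpha>0$ with $\sigma(-x)=O(x^{-1-\alpha})$ as $x\to+\infty$.
\end{itemize}
Throughout, $\sigma$ is admissible and
\[
\phi(x)=\phi_\sigma(x):=\tfrac12[\sigma(x+1)-\sigma(x-1)].
\]
By \cite[Lemma 1]{KTA} (see also \cite{CS1}), $\phi$ is even, non-negative and non-increasing on $[0,\infty)$, with $\phi(r+1)>0$ and $\sum_{k\in\Z}\phi(u-k)=1$. Its discrete moments are
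\[
m_j(u):=\sum_{k\in\Z}(u-k)^j\phi(u-k),\qquad M_\beta:=\sup_{u\in\R}\sum_{k\in\Z}|u-k|^\beta\phi(u-k).
\]
By monotonicity, $M_\beta<\infty$ if and only if $\sum_{k\geq1}k^\beta\phi(k)<\infty$. Since $\int_u^\infty\phi=\frac12\int_{u-1}^{u+1}(1-\sigma)=O(u^{-1-\alpha})$, we can fix $\gamma\in(1,2)$ with $M_\gamma<\infty$.

\begin{lemma}\label{le:tails}
Let $M_\beta<\infty$ and $R\in\mathbb N^+$. Then
\begin{enumerate}
\item[$(i)$] $\displaystyle\sum_{k\in\Z}(1+|k|)^\beta\max_{|v|\leq R}\big(\phi(v-k)+|\phi'(v-k)|\big)<\infty$;
\item[$(ii)$] $\displaystyle\sum_{k\in\Z}(1+|k|)^{\beta+1}\max_{|v|\leq R}|\phi(v-k)-\phi(k)|<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sigma'$ is non-increasing on $[0,\infty)$, we have $|\phi'(u)|\leq\sigma'(u-1)\leq\phi(u-2)$ for $u\geq3$. This gives $(i)$. For $k>R$, the maximum in $(ii)$ is at most $\phi(k-R)-\phi(k+R)$, and summation by parts gives $(ii)$.
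\end{proof}

Next we rewrite the Steklov integrals of Popov and Sendov \cite{PS}. Let $S$ be the mean of $r$ independent random variables, each uniform on $[0,1]$. Then
\[
f_{r,h}(x):=\sum_{m=1}^r(-1)^{m-1}\binom rm\mathbb E f(x+mhS)=\int_0^rK(v)f(x+hv)\,dv,
\]
where $K$ is integrable and depends only on $r$. Its moments are
\[
\kappa_j:=\int_0^rv^jK(v)\,dv=\mathbb ES^j\sum_{m=1}^r(-1)^{m-1}\binom rm m^j.
\]
For $r=2$ we have $\mathbb ES^2=7/24$ and $\mathbb ES^3=3/16$. Hence $\kappa_0=1$ and
\begin{equation}\label{eq:kappa}
\begin{cases}
\kappa_1=\frac12,&r=1,\\
\kappa_1=0,\quad\kappa_2=-\frac7{12},\quad\kappa_3=-\frac98,&r=2,\\
\kappa_1=\kappa_2=0,&r\geq3.
\end{cases}
\end{equation}

\begin{definition}
The index $d=d(r,\sigma)$ is defined as follows:
\begin{itemize}
\item $d=1$ if $r=1$ or $m_1\not\equiv0$;
\item $d=3$ if $r=2$, $M_2<\infty$, $m_1\equiv0$ and $m_2\equiv7/12$;
\item $d=2$ in all other cases.
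\end{itemize}
\end{definition}

We always have $M_{d-1}<\infty$, but $M_d$ may be infinite when $d\geq2$. For $\ell\in\Z$ put
\[
p_\ell:=\int_0^rK(v)\phi(v-\ell)\,dv,\qquad q_\ell:=p_\ell-\phi(\ell).
\]

\begin{lemma}\label{le:moments}
The following statements hold.
\begin{enumerate}
\item[$(i)$] $\sum_{k\in\Z}P_{r,1/n}(k/n)\phi(nx-k)=P(x)$ for every polynomial $P$ of degree less than $d$.
\item[$(ii)$] $\sum p_\ell=1$, $\sum\ell^jp_\ell=0$ for $0<j<d$, and $\sum|\ell|^d|q_\ell|<\infty$.
\item[$(iii)$] If $d\leq2$, $M_d<\infty$ and $m_d$ is constant, then $\sum\ell^dp_\ell\neq0$.
\item[$(iv)$] If $d=3$, then $\sum\ell^3q_\ell=-9/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m_1\equiv0$, then $\sum\ell\phi(v-\ell)=v$. If also $M_2<\infty$, then $\sum\ell^2\phi(v-\ell)=v^2+m_2(v)$. Together with \eqref{eq:kappa} and Lemma \ref{le:tails}$(ii)$, these identities give $(i)$ and $(ii)$.

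The function $m_1$ is odd, so it vanishes if it is constant. Thus the sum in $(iii)$ equals $\kappa_d+m_d$. If $d=1$, then $r=1$ and this number is $1/2$. If $d=2$, it is $m_2-7/12\neq0$ for $r=2$, and $m_2>0$ for $r\geq3$.

For $(iv)$, consider the odd function $T(v):=\sum\ell^3(\phi(v-\ell)-\phi(\ell))$. Since $M_2<\infty$, we have $u^3\phi(u)\to0$, and summation by parts gives
\[
T(v+1)-T(v)=\sum_\ell(3\ell^2+3\ell+1)\phi(v-\ell)=(v+1)^3-v^3+\tfrac74.
\]
So $\Pi(v):=T(v)-v^3-\frac74v$ is odd and $1$-periodic. As $S$ and $1-S$ have the same law, $\mathbb E\Pi(mS)=0$ for every integer $m$. Therefore $\sum\ell^3q_\ell=\int KT=\kappa_3+\frac74\kappa_1=-9/8$.
\end{proof}

From now on we write
\[
h=\frac1n,\qquad I_n=\{\lceil na\rceil,\dots,\lfloor nb\rfloor-r\},\qquad c_k=f_{r,h}(kh),\qquad\E_n=\E_n(f)=\|F_n^rf-f\|_\infty,
\]
and we assume $I_n\neq\emptyset$. The denominator $D_n(u):=\sum_{k\in I_n}\phi(u-k)$ lies in $[\phi(r+1),1]$ for $u\in[na,nb]$. Hence the function
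\[
e_n(x):=\sum_{k\in I_n}(c_k-f(x))\phi(nx-k)
\]
satisfies $\phi(r+1)\E_n\leq\|e_n\|_\infty\leq\E_n$. We also note that if $x\in[a,b]$ and $k\notin I_n$, then the endpoint $z\in\{a,b\}$ on the side of $k$ satisfies
\begin{equation}\label{eq:geom}
\max\{n|x-z|,\ |k-nz|\}\leq|nx-k|+r.
\end{equation}
Constants may depend on $r$, $\sigma$, $a$ and $b$, but never on $n$ or $x$.

\section{Main Results}\label{sec:main}

We begin by showing that the index $3$ occurs.

\begin{theorem}\label{th:example}
The function $\sigma_*$ in \eqref{eq:star} is admissible for every $r$, all its moments $M_\beta$ are finite, and $d(r,\sigma_*)=s_r$.
\end{theorem}

\begin{proof}
We obtain $\sigma_*$ from $(1+e^{-2\pi x})^{-1}$ by averaging twice over centred intervals of length one. So $\sigma_*$ is smooth and strictly increasing, satisfies $(S1)$, and approaches its limits exponentially. If $g$ is even and non-increasing on $[0,\infty)$, then so is its average, whose derivative is $g(x+\frac12)-g(x-\frac12)$. Applied to the derivative of the logistic function, this gives $(S2)$.

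From the characteristic function of the logistic distribution we get
\[
\widehat\phi(\xi):=\int_\R\phi(u)e^{-i\xi u}\,du=\frac{\sin\xi}{\xi}\left(\frac{\sin(\xi/2)}{\xi/2}\right)^2\frac{\xi/2}{\sinh(\xi/2)}=1-\frac7{24}\xi^2+O(\xi^4).
\]
The $s$-th Fourier coefficient of the continuous $1$-periodic function $m_j$ is $i^j\widehat\phi^{(j)}(2\pi s)$. Since $\widehat\phi$ has a triple zero at $2\pi s$ for each integer $s\neq0$, we find $m_1\equiv0$ and $m_2\equiv7/12$.
\end{proof}

\begin{remark}
For $\sigma(x)=(1+e^{-\lambda x})^{-1}$ with any $\lambda>0$, the zero of $\widehat\phi$ at $2\pi$ is simple. So the logistic and hyperbolic tangent sigmoidal functions have $d=1$ for every $r$.
\end{remark}

Our next result is the direct estimate.

\begin{theorem}\label{th:direct}
Let $d=d(r,\sigma)$ and $M_d<\infty$. There is a constant $C$ such that, for all $f\in C([a,b])$ and all $n$ with $I_n\neq\emptyset$,
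\[
\|F_n^rf-f\|_\infty\leq C\,\omega_d(\tilde f;1/n).
\]
In particular, $\|F_n^2f-f\|_\infty\leq C\,\omega_3(\tilde f;1/n)$ for $\sigma=\sigma_*$.
\end{theorem}

\begin{proof}
Let $\Omega=\omega_d(\tilde f;h)$. The Steklov integral $G=\tilde f_{d,h}$ satisfies $|\tilde f-G|\leq\Omega$. Its derivative $G^{(d)}$ is a fixed linear combination of the functions $h^{-d}\Delta^d_{mh/d}\tilde f$, $1\leq m\leq d$, so $|G^{(d)}|\leq Ch^{-d}\Omega$. Hence the Taylor polynomial $P$ of $G$ of degree $d-1$ at a point $x\in\R$ satisfies
\begin{equation}\label{eq:whitney}
|\tilde f(y)-P(y)|\leq C\Omega(1+n|y-x|)^d,\qquad y\in\R.
\end{equation}
Let $z$ be an endpoint. A $d$-th difference with $d$ of its points in the constant part of $\tilde f$ shows that
\begin{equation}\label{eq:end}
|\tilde f(y)-f(z)|\leq\omega_d(\tilde f;|y-z|)\leq\Omega(1+n|y-z|)^d,\qquad y\in\R.
\end{equation}
Put $c_k=\tilde f_{r,h}(kh)$ for all $k\in\Z$. By \eqref{eq:geom} and \eqref{eq:end},
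\begin{equation}\label{eq:outside}
|c_k-f(x)|\leq C\Omega(1+|nx-k|)^d,\qquad x\in[a,b],\ k\notin I_n.
\end{equation}
Now write $e_n(x)$ as the sum over $k\in\Z$ minus the sum over $k\notin I_n$. By Lemma \ref{le:moments}$(i)$, the first sum is unchanged when $\tilde f$ is replaced by $\tilde f-P$, so \eqref{eq:whitney} bounds it by $C\Omega$. The second sum is bounded by $C\Omega$ because of \eqref{eq:outside}.
\end{proof}

The converse estimate rests on a Liouville theorem for the operators on a line or a half-line.

\begin{lemma}\label{le:liouville}
Let $M_d<\infty$. Let the interval $J$ and the sets $Z_n\subset\Z$, $n\geq1$, be of one of the following three forms:
\begin{itemize}
\item $J=\R$ and $Z_n=\Z$;
\item $J=[z,\infty)$ and $Z_n=\{k\geq k_n\}$, with integers $k_n$ such that $0\leq k_n-nz\leq1$;
\item $J=(-\infty,z]$ and $Z_n=\{k\leq k_n\}$, with integers $k_n$ such that $r\leq nz-k_n\leq r+1$.
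\end{itemize}
Suppose that $g\in C(J)$, $|g(x)|\leq C(1+|x|)^d$, and
\begin{equation}\label{eq:fixed}
\sum_{k\in Z_n}\big(g_{r,1/n}(k/n)-g(x)\big)\phi(nx-k)=0,\qquad x\in J,\ n\geq1.
\end{equation}
Then $g$ is a polynomial of degree less than $d$. If $J\neq\R$, then $g$ is constant.
\end{lemma}

\begin{proof}
By \eqref{eq:fixed} with $n=1$ and Lemma \ref{le:tails}$(i)$, we have $g\in C^1(J)$. Let $U$ be a bounded open interval whose closure lies in the interior of $J$. Choose a continuous $G$ with compact support that equals $g$ near $\overline U$, and in this proof put $c_k=G_{r,h}(kh)$. For fixed $\delta>0$, the terms of \eqref{eq:fixed} with $|nx-k|>\delta n$ are $O(h^d|nx-k|^d\phi(nx-k))$ on $U$, and the same is true for $G$. Therefore
\begin{equation}\label{eq:local}
G(x)=\sum_{k\in\Z}c_k\phi(nx-k)+o(h^d)\quad\text{uniformly on }U.
\end{equation}
Let $\psi\in C_c^\infty(U)$. We distinguish two cases.

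Suppose first that $d=3$ or that $m_d$ is constant. Then $\mu:=\sum\ell^dp_\ell\neq0$ by Lemma \ref{le:moments}. Putting $x=(j+v)h$ in \eqref{eq:local} and integrating against $K(v)$ gives $c_j=\sum_\ell p_\ell c_{j+\ell}+o(h^d)$ for $jh\in\operatorname{supp}\psi$. We multiply by $h\psi(jh)$ and sum over $j$:
\[
h\sum_kc_k\Big[\sum_\ell p_\ell\psi(kh-\ell h)-\psi(kh)\Big]=o(h^d).
\]
By Taylor's formula, the bracket equals $\mu(-h)^d\psi^{(d)}(kh)/d!+o(h^d)$, uniformly in $k$. Hence $\int g\psi^{(d)}=0$.

Suppose next that $d\leq2$ and that $m_d$ is not constant. Choose an integer $s\neq0$ such that $\mu:=\int_0^1m_d(v)e^{-2\pi isv}dv\neq0$. We integrate \eqref{eq:local} against $\psi(x)e^{-2\pi isnx}$, writing $x=(j+v)h$ with $0\leq v<1$. Uniformly in $k$ and $v$,
\[
\sum_j\psi((j+v)h)\phi(j+v-k)=\sum_{l=0}^d\frac{h^l}{l!}\psi^{(l)}(kh)m_l(v)+o(h^d),
\]
and $m_l$ is constant for $l<d$. It follows that
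\[
\lim_{n\to\infty}n^d\int g(x)\psi(x)e^{-2\pi isnx}\,dx=\frac\mu{d!}\int g\psi^{(d)}.
\]
Replacing $\psi(x)$ by $\psi(x)e^{-2\pi isx}$ only shifts $n$ by one in the integral on the left, so it does not change the limit. Thus $(1-e^{-2\pi isx})g^{(d)}=0$ in the sense of distributions. The continuous function $g^{(d-1)}$ is then locally constant off a discrete set, and so it is constant.

In both cases $g$ is a polynomial of degree less than $d$. Now let $J\neq\R$ and $d\geq2$, so that $r\geq2$. Write $g(x)=g(z)+\beta_1(x-z)+\beta_2(x-z)^2$, where $\beta_2=0$ unless $d=3$. The numbers $k-nz$, $k\in Z_n$, are all non-negative or all negative, and one of them has modulus in $[1,r+1]$. Hence
\begin{equation}\label{eq:drift}
\Big|\sum_{k\in Z_n}(k-nz)\phi(nz-k)\Big|\geq\phi(r+1).
\end{equation}
So \eqref{eq:fixed} at $x=z$ gives $\beta_1h=O(h^2)$, that is, $\beta_1=0$. If $\beta_2\neq0$, then $r=2$, and \eqref{eq:fixed} with $n=1$ reads
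\begin{equation}\label{eq:quad}
\sum_{k\in Z_1}\Big((k-z)^2-\frac7{12}-(x-z)^2\Big)\phi(x-k)=0,\qquad x\in J.
\end{equation}
For $J=(-\infty,z]$ this fails at $x=z$, because $(k-z)^2\geq4$.

For $J=[z,\infty)$, Lemma \ref{le:moments}$(i)$ shows that \eqref{eq:quad} also holds with the sum taken over $k\notin Z_1$. For these $k$ put $y_k=z-k\geq0$. Take $x=z+y_j$ and sum over $j\notin Z_1$. The double series converges absolutely since $M_3<\infty$, and by symmetry
\[
0=\sum_{j,k\notin Z_1}\Big(y_k^2-y_j^2-\frac7{12}\Big)\phi(y_j+y_k)=-\frac7{12}\sum_{j,k\notin Z_1}\phi(y_j+y_k)\leq-\frac7{12}\phi(2)<0.
\]
This contradiction shows that $\beta_2=0$.
\end{proof}

We can now show that Theorem \ref{th:direct} is sharp for each individual function.

\begin{theorem}\label{th:converse}
Let $d=d(r,\sigma)$ and $M_d<\infty$. There is an integer $N$, depending only on $r,\sigma,a,b$, such that for all $f\in C([a,b])$ and $n\geq N$,
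\[
\omega_d(\tilde f;1/n)\leq N\max_{1\leq l\leq N}\|F^r_{ln}f-f\|_\infty.
\]
\end{theorem}

\begin{proof}
Otherwise there are $n_j\to\infty$ and $f_j\in C([a,b])$ with $\omega_d(\tilde f_j;1/n_j)=1$ and $\E_{ln_j}(f_j)\leq1/j$ for $1\leq l\leq j$. Choose integers $\nu_j$ and numbers $u_j,t_j\in[0,1]$ such that
\[
G_j(u):=\tilde f_j\Big(\frac{\nu_j+u}{n_j}\Big)\quad\text{satisfies}\quad|\Delta^d_{t_j}G_j(u_j)|\geq\frac12.
\]
The interval $[a,b]$ becomes $[a_j,b_j]:=[n_ja-\nu_j,n_jb-\nu_j]$. Since the difference above is not zero, $a_j\leq d+1$ and $b_j\geq0$. The set $I_{ln_j}$ becomes $Z_{l,j}:=\{\lceil la_j\rceil,\dots,\lfloor lb_j\rfloor-r\}$. After passing to a diagonal subsequence, $[a_j,b_j]$ tends to a line or half-line $J$, and for each $l$ the sets $Z_{l,j}$ tend to a set $Z_l$ as in Lemma \ref{le:liouville}, with $Z_{l,j}\subset Z_l$ for large $j$.

If $J=\R$, let $P_j$ be the rescaled polynomial from \eqref{eq:whitney} at $u=0$. Otherwise, let $P_j$ be the constant value of $G_j$ at the endpoint that stays bounded. By \eqref{eq:whitney} or \eqref{eq:end}, the functions $g_j:=G_j-P_j$ satisfy $|g_j(u)|\leq C(1+|u|)^d$ on $\R$, uniformly in $j$. We claim that for each $l$,
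\begin{equation}\label{eq:almost}
\sum_{k\in Z_l}\big((g_j)_{r,1/l}(k/l)-g_j(u)\big)\phi(lu-k)\longrightarrow0
\end{equation}
uniformly for bounded $u\in[a_j,b_j]$. Indeed, by Lemma \ref{le:moments}$(i)$ or because $P_j$ is constant, we may replace $g_j$ by $G_j$. The sum over $Z_{l,j}$ then has modulus at most $1/j$. The remaining indices tend to infinity with $j$, so their contribution tends to zero by \eqref{eq:outside} and Lemma \ref{le:tails}$(i)$.

Take $l=1$ in \eqref{eq:almost} and solve for $g_j(u)$. By Lemma \ref{le:tails}$(i)$, on bounded parts of $[a_j,b_j]$ the functions $g_j$ are within $o(1)$ of functions with uniformly bounded derivatives. Beyond a bounded endpoint they are constant. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $\R$ to a continuous $g$ that is constant outside $J$.

By dominated convergence, $g$ satisfies \eqref{eq:fixed}. Lemma \ref{le:liouville} shows that $g$ is a polynomial of degree less than $d$ on all of $\R$. But $|\Delta_t^dg(u)|\geq1/2$ at any limit point $(t,u)$ of $(t_j,u_j)$, a contradiction.
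\end{proof}

For a bounded continuous $G$ on $\R$, the relation $\omega_d(G;t)=O(t^d)$ holds if and only if $G^{(d-1)}$ exists and is Lipschitz. The relation $\omega_d(G;t)=o(t^d)$ holds only for constant $G$ (see \cite[Chapter 2]{DL}). Theorems \ref{th:direct} and \ref{th:converse} therefore give the following.

\begin{corollary}\label{co:class}
Let $M_d<\infty$, $f\in C([a,b])$ and $0<s\leq d$. Then
\begin{enumerate}
\item[$(i)$] $\E_n(f)=O(n^{-s})$ if and only if $\omega_d(\tilde f;t)=O(t^s)$;
\item[$(ii)$] $\E_n(f)=O(n^{-d})$ if and only if $f^{(d-1)}$ exists and is Lipschitz on $[a,b]$, and $f^{(j)}(a)=f^{(j)}(b)=0$ for $0<j<d$;
\item[$(iii)$] $\E_n(f)=o(n^{-d})$ if and only if $f$ is constant.
\end{enumerate}
\end{corollary}

\begin{remark}
The endpoint conditions are not needed away from $a$ and $b$. If $M_d<\infty$ and $f\in C^d([a,b])$, then $F_n^rf-f=O(n^{-d})$ uniformly on each compact interval $J\subset(a,b)$. To see this, split $f$ into a $C^d$ function with compact support in $(a,b)$ and a function that vanishes near $J$.
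\end{remark}

We now drop the condition $M_d<\infty$. First we need some regularity up to the endpoints. Recall that $\gamma\in(1,2)$ and $M_\gamma<\infty$.

\begin{lemma}\label{le:C1}
Let $d\geq2$, $f\in C([a,b])$ and $\E_n(f)=O(n^{-\gamma})$. Then $f\in C^1([a,b])$ and $f'(a)=f'(b)=0$.
\end{lemma}

\begin{proof}
For large $n$ put
\[
Q_n:=\sup_{x\in[a,b]}\ \min_{P\text{ affine}}\ \max_{y\in[a,b]}\frac{|f(y)-P(y)|}{(1+n|y-x|)^\gamma},\qquad W:=Q_n+\E_n,
\]
and let $P_x$ be a minimizer at $x$. Since $r\geq2$, the Steklov integrals preserve affine functions.

At an endpoint $z$, both $(f-P_z)(z)$ and $F_n^r(f-P_z;z)$ are $O(Q_n)$. Thus $|F_n^r(P_z;z)-P_z(z)|\leq CW$. Inequality \eqref{eq:drift} also holds for $I_n$, and it gives $h|P_z'|\leq CW$. Consequently
\begin{equation}\label{eq:flat}
|f(y)-f(z)|\leq CW(1+n|y-z|)^\gamma,\qquad y\in[a,b].
\end{equation}
Given $x$, let $z$ be the nearest endpoint and $\rho=1+n|x-z|$. Compare $P_x$ with $f$ at $z$ and at the point of $[a,b]$ at distance $\rho h$ from $z$. By \eqref{eq:flat}, this gives $h|P_x'|\leq CW\rho^{\gamma-1}$.

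Write $y=x+hv\in[a,b]$. Since $m_1\equiv0$,
\[
D_n(ny)\big(F_n^r(f;y)-P_x(y)\big)=\sum_{k\in I_n}\big(c_k-P_x(kh)\big)\phi(ny-k)+hP_x'\sum_{k\notin I_n}(ny-k)\phi(ny-k).
\]
In the first sum, $|c_k-P_x(kh)|\leq CW(1+|nx-k|)^\gamma$. In the second, $h|P_x'|\leq CW(1+|nx-k|)^{\gamma-1}$ by \eqref{eq:geom}. Consider $D_n(ny)$, and the right-hand side divided by $W$, as functions of $v$ for $|v|\leq1$. (If $W=0$, then $f$ is constant by \eqref{eq:flat}.) By Lemma \ref{le:tails}$(i)$, they are bounded and have bounded, equicontinuous derivatives, uniformly in $n$ and $x$.

Let $T_x$ be the tangent line of $F_n^rf$ at $x$. It follows that $|T_x(y)-P_x(y)|\leq CW(1+|v|)$ for all $y$, and that
\[
|f(y)-T_x(y)|\leq
\begin{cases}
\E_n+W|v|\,\varepsilon(|v|),&|v|\leq1,\\
CW|v|^\gamma,&|v|\geq1.
\end{cases}
\]
Here $\varepsilon$ is a bounded function, independent of $n$ and $x$, with $\varepsilon(0+)=0$. As $N\to\infty$, both $N^{1-\gamma}$ and $\sup_{0<v\leq1}Nv\,\varepsilon(v)(1+Nv)^{-\gamma}$ tend to zero. Dividing the last display by $(1+N|v|)^\gamma$, we find an integer $N\geq2$ such that
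\[
Q_{Nn}\leq\E_n+\frac W{2N}\leq\frac{Q_n}{2N}+2\E_n\qquad\text{for all large }n.
\]
The sequence $Q_n$ is non-increasing, so iteration gives $Q_n=O(n^{-1-\eta})$ for some $\eta\in(0,\gamma-1)$. Hence the second modulus of smoothness of $f$ on $[a,b]$ is $O(t^{1+\eta})$, which implies $f\in C^1([a,b])$ (see \cite[Chapter 6]{DL}). Finally, \eqref{eq:flat} with $|y-z|=h$ gives $f'(z)=0$.
\end{proof}

The saturation order is the sequence
\[
\tau_n:=
\begin{cases}
n^{-1},&d=1,\\[1mm]
\displaystyle n^{-2}\sum_{k=1}^nk^2\phi(k),&d=2,\\[3mm]
\displaystyle n^{-3}+\sum_{k=1}^\infty\min\Big\{\frac{k^2}{n^2},\frac{k^4}{n^4}\Big\}\phi(k),&d=3.
\end{cases}
\]
We always have $\tau_n\geq\phi(1)n^{-d}$, and $\tau_n=O(n^{-d})$ if $M_d<\infty$. Moreover, $\tau_n=O(n^{-\gamma})$ if $d=2$, and $\tau_n=o(n^{-2})$ if $d=3$. By the monotonicity of $\phi$,
\begin{equation}\label{eq:doubling}
\sum_{k=1}^{2n}k^2\phi(k)\leq8\sum_{k=1}^nk^2\phi(k).
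\end{equation}

\begin{theorem}\label{th:sat}
Let $r\in\mathbb N^+$ and let $\sigma$ be any admissible sigmoidal function.
\begin{enumerate}
\item[$(i)$] If $f$ is smooth with compact support in $(a,b)$, then $\|F_n^rf-f\|_\infty=O(\tau_n)$.
\item[$(ii)$] If $f\in C([a,b])$ and $\|F_n^rf-f\|_\infty=o(\tau_n)$, then $f$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
If $M_d<\infty$, both parts follow from Corollary \ref{co:class}. So we assume $M_d=\infty$, and hence $d\geq2$. Put $L=b-a$.

\emph{Step 1: the upper bound.} Write $nx=j+v$ with $j\in\Z$ and $0\leq v<1$. Let $P$ be the Taylor polynomial of $\tilde f$ of degree $d-1$ at $jh$. By Lemma \ref{le:moments}$(i)$, we have $e_n(x)=\sum_\ell R_\ell\phi(v-\ell)$, where
\[
R_\ell:=\big(c_{j+\ell}-f(x)\big)\mathbf 1_{I_n}(j+\ell)-\big(P_{r,h}((j+\ell)h)-P(x)\big).
\]
Since $f$ vanishes near the endpoints, there is $\delta>0$ such that the indicator can be omitted for $|\ell|\leq\delta n$ and large $n$. Therefore
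\[
R_\ell=
\begin{cases}
\tilde f^{(d)}(jh)(\ell h)^d/d!+O\big(h^d(1+|\ell|)^{d-1}+|\ell h|^{d+1}\big),&|\ell|\leq\delta n,\\
O(|\ell h|^{d-1}),&|\ell|>\delta n.
\end{cases}
\]
In particular $R_\ell=O(h^d(1+|\ell|)^d)$. Lemma \ref{le:tails}$(ii)$ with $\beta=d-1$ now gives
\[
e_n(x)=\sum_{\ell\geq1}(R_\ell+R_{-\ell})\phi(\ell)+O(h^d).
\]
If $d=3$, then $R_\ell+R_{-\ell}=O(h^3\ell^2+\min\{(\ell h)^2,(\ell h)^4\})$, so $e_n(x)=O(\tau_n)$. If $d=2$, the terms with $\ell\leq2Ln$ contribute $O(\tau_n)$ by \eqref{eq:doubling}. For larger $\ell$ both indicators vanish, and $R_\ell+R_{-\ell}=2(P(x)-P(jh))=O(h)=O(h^2\ell)$. These terms contribute $O(h^2)$. This proves $(i)$.

\emph{Step 2: a weak form of the error.} From now on let $\E_n=o(\tau_n)$. By Lemma \ref{le:C1}, the function $w:=f'$ is continuous on $[a,b]$ and $w(a)=w(b)=0$. We must show that $w=0$.

Let $\psi\in C_c^\infty(a,b)$ and $jh\in\operatorname{supp}\psi$. Since $\int K(v)(c_j-f((j+v)h))\,dv=0$, we have
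\begin{align*}
\int K(v)e_n((j+v)h)\,dv={}&\sum_{k\in I_n}(c_k-c_j)p_{k-j}\\
&+\int K(v)\big(c_j-f((j+v)h)\big)\big(D_n(j+v)-D_n(j)\big)\,dv.
\end{align*}
Here $D_n(j+v)-D_n(j)=\sum_{k\notin I_n}(\phi(j-k)-\phi(j+v-k))=O(h^d)$ by Lemma \ref{le:tails}$(ii)$. So the last integral is $o(h^d)$. Multiplying by $h\psi(jh)$ and summing over $j$, we obtain
\begin{equation}\label{eq:weak}
\sum_{\ell\geq1}\phi(\ell)\big(X_n(\ell)+X_n(-\ell)\big)+\sum_{\ell\in\Z}q_\ell X_n(\ell)=o(\tau_n),
\end{equation}
where
\[
X_n(\ell):=h\sum_{j:\,j+\ell\in I_n}\psi(jh)(c_{j+\ell}-c_j).
\]
These sums vanish for $|\ell|>Ln$. Uniformly in $\ell$, they satisfy $X_n(\ell)=X(\ell h)+o(1)$, with
\[
X(t):=\int_{\{x:\,x,\,x+t\in[a,b]\}}\psi(x)\big(f(x+t)-f(x)\big)\,dx.
\]
Let $2\delta$ now be the distance from $\operatorname{supp}\psi$ to $\{a,b\}$. For $|\ell h|\leq\delta$ and large $n$ we have $X_n(\ell)=Y_n(\ell h)$, where
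\begin{equation}\label{eq:Y}
Y_n(t):=h\sum_{k\in I_n}c_k\big(\psi(kh-t)-\psi(kh)\big)\longrightarrow X(t)\quad\text{in }C^4([-\delta,\delta]).
\end{equation}

To express $X$ through $w$, put $A_0w=w$, $A_\infty w=0$ and
\[
A_tw(x):=\frac1{t^2}\int_{[x-t,x]\cap[a,b-t]}\int_y^{y+t}w(u)\,du\,dy,\qquad0<t<\infty.
\]
Each $A_t$ is positive and has norm at most one. The function $A_tw$ is continuous on $[a,b]$ and vanishes at $a$. On $[a+t,b-t]$, the operator $A_t$ is convolution with an even probability density supported in $[-t,t]$. Put $H(t):=\int_a^b\psi'A_tw$. By Fubini's theorem, for $0<t<L$,
\[
X(t)+X(-t)=-\int_a^{b-t}\big(\psi(y+t)-\psi(y)\big)\big(f(y+t)-f(y)\big)\,dy=-t^2H(t),
\]
and both $X(t)+X(-t)$ and $H(t)$ vanish for $t\geq L$. Thus $H$ is continuous on $[0,\infty]$, and
\begin{equation}\label{eq:H}
H(0)=-X''(0),\qquad X'''(0)=\int w\psi'',\qquad\lim_{t\to0}\frac{H(0)-H(t)}{t^2}=-\frac1{12}\int w\psi'''.
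\end{equation}

\emph{Step 3: the case $d=2$.} Here $h^2=o(\tau_n)$, because $M_2=\infty$. We have $X_n(\ell)=\ell hY_n'(0)+O(\ell^2h^2)$ and $\sum\ell q_\ell=0$, so the second sum in \eqref{eq:weak} is $O(h^2)$. By the convergence statements of Step 2,
\[
X_n(\ell)+X_n(-\ell)=-(\ell h)^2\big(H(\ell h)+o(1)\big)
\]
uniformly for $1\leq\ell\leq Ln$. For these $\ell$, let $\lambda_n$ put the mass $\tau_n^{-1}(\ell h)^2\phi(\ell)$ at $\ell h$. By \eqref{eq:doubling}, the measures $\lambda_n$ are bounded, and $\liminf\lambda_n([0,\eta])>0$ for every $\eta>0$. So they have a weak limit point $\lambda$ on $[0,L]$, independent of $\psi$, with $0\in\operatorname{supp}\lambda$.

By \eqref{eq:weak}, $\int H\,d\lambda=0$ for all $\psi$. Hence the continuous function $\int A_tw(x)\,d\lambda(t)$ is constant on $[a,b]$. It vanishes at $a$, so it vanishes everywhere, and
\[
\int\Big(\int_a^bwA_tw\Big)d\lambda(t)=0.
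\]
For $t>0$ the inner integral equals $t^{-2}\int_a^{b-t}(f(y+t)-f(y))^2dy\geq0$. It is continuous in $t$ and equals $\int w^2$ at $t=0$. Since $0\in\operatorname{supp}\lambda$, we conclude that $w=0$.

\emph{Step 4: the limit equation for $d=3$.} The difference between $X_n(\ell)$ and the cubic Taylor polynomial of $Y_n$ at $0$, evaluated at $\ell h$, is $O(\min\{|\ell h|^3,|\ell h|^4\})$. So Lemma \ref{le:moments}$(ii)$, $(iv)$ and dominated convergence give
\[
\sum_\ell q_\ell X_n(\ell)=-Y_n''(0)\sum_{\ell\geq1}(\ell h)^2\phi(\ell)-\frac3{16}h^3\int w\psi''+o(h^3).
\]
Also, uniformly in $t=\ell h>0$,
\[
X_n(\ell)+X_n(-\ell)-t^2Y_n''(0)=t^2\big(H(0)-H(t)\big)+o(\min\{t^2,t^4\}).
\]
For $t\leq\delta$ this follows from \eqref{eq:Y}, and for $t>\delta$ from $X_n(\pm\ell)=X(\pm t)+o(1)$ and $Y_n''(0)\to-H(0)$.

Let $\lambda_n$ put the mass $\tau_n^{-1}\min\{t^2,t^4\}\phi(\ell)$ at $t=\ell h$, for $\ell\geq1$. Along a subsequence independent of $\psi$, we have $\lambda_n\to\lambda$ weakly on the compact space $[0,\infty]$ and $h^3/\tau_n\to\beta$. Moreover $\beta+\lambda([0,\infty])=1$. Put
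\[
\theta_2=\frac{\lambda(\{0\})}{12},\qquad\theta_1=\frac{3\beta}{16},\qquad d\nu(t)=\frac{d\lambda(t)}{\min\{1,t^2\}}\quad\text{on }(0,\infty].
\]
These are not all zero. Dividing \eqref{eq:weak} by $\tau_n$ and using \eqref{eq:H}, we get
\[
-\theta_2\int w\psi'''-\theta_1\int w\psi''+\int_{(0,\infty]}\big(H(0)-H(t)\big)\,d\nu(t)=0.
\]
Since $\psi$ is arbitrary, there is a constant $\Gamma$ such that
\begin{equation}\label{eq:limit}
-\theta_2w''+\theta_1w'+\int_{(0,\infty]}(w-A_tw)\,d\nu(t)=\Gamma
\end{equation}
in the sense of distributions on $(a,b)$.

This equation obeys a maximum principle: if $w$ attains its maximum over $[a,b]$ at $x_0\in(a,b)$, then
\begin{equation}\label{eq:max}
\Gamma\geq\int_{(0,\infty]}\big(w(x_0)-A_tw(x_0)\big)\,d\nu(t)\geq0.
\end{equation}
The integrand is non-negative because $w(x_0)\geq w(a)=0$. For the first inequality, take a small $\eta>0$. Write the left-hand side of \eqref{eq:limit} as $\mathcal L_\eta w+V$, where the continuous function $V$ is the part of the integral with $t>\eta$. Near $x_0$ the operator $\mathcal L_\eta$ commutes with translations. So the mollifications satisfy $\mathcal L_\eta w_\varepsilon+V_\varepsilon=\Gamma$ there.

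Let $\zeta(x)=(x-x_0)^4$, and let $x_\varepsilon$ maximize $w_\varepsilon-\zeta$ on $[x_0-2\eta,x_0+2\eta]$. Then $x_\varepsilon\to x_0$ as $\varepsilon\to0$, and $\mathcal L_\eta(w_\varepsilon-\zeta)(x_\varepsilon)\geq0$ for small $\varepsilon$. In the limit,
\[
\Gamma\geq V(x_0)+\mathcal L_\eta\zeta(x_0)\geq V(x_0)-\int_{(0,\eta]}t^4\,d\nu(t).
\]
Letting $\eta\to0$ proves \eqref{eq:max}.

\emph{Step 5: the right endpoint.} We still have $d=3$, so $r=2$. If $f$ is increasing, then
\[
c_k=\mathbb E\big[2f(kh+hS)-f(kh+2hS)\big]\leq\mathbb Ef(kh+hS)\leq f((k+1)h).
\]
As $(k+1)h\leq b-h$ for $k\in I_n$, evaluation of the error at $x=b$ then gives
\begin{equation}\label{eq:right}
\E_n\geq\frac1{D_n(nb)}\sum_{k\in I_n}\big(f(b)-f((k+1)h)\big)\phi(nb-k)\geq f(b)-f(b-h).
\end{equation}
Suppose that $w\neq0$. Replacing $f$ by $-f$ if necessary, we may assume $\max w>0$. Let $x_0\in(a,b)$ be the leftmost maximum point of $w$.

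Assume first that $\nu((0,\infty))>0$. By the choice of $x_0$, we have $A_tw(x_0)<w(x_0)$ for all $t>0$. So \eqref{eq:max} gives $\Gamma>0$. If $w\leq0$ somewhere in $(a,b)$, then $-w$ has an interior maximum, and \eqref{eq:max} applied to $-w$ gives $\Gamma\leq0$. Hence $w>0$ on $(a,b)$, and $f$ is strictly increasing.

Fix $0<\eta<L$ and keep only the terms of \eqref{eq:right} with $\eta n/2\leq nb-k\leq\eta n$. This gives $n\phi(\eta n)=O(\E_n)=o(\tau_n)$. For every $R>\eta$ it follows that
\[
\lambda_n((\eta,R))\leq R^3\,n\phi(\eta n)/\tau_n\longrightarrow0.
\]
Thus $\nu((0,\infty))=0$, contrary to our assumption.

It remains to treat $\nu((0,\infty))=0$. With $\theta_0=\nu(\{\infty\})$, equation \eqref{eq:limit} becomes
\[
-\theta_2w''+\theta_1w'+\theta_0w=\Gamma,
\]
where the coefficients $\theta_j$ are non-negative and not all zero. The function $w'$ is a non-trivial solution of the homogeneous equation, and it vanishes at $x_0$. This forces $\theta_2>0$. The characteristic roots are real, so $x_0$ is the only real zero of this solution. Since $w(a)=w(b)=0$, we get $w>0$ on $(a,b)$ and $w'(b)<0$. Now \eqref{eq:right} gives $\liminf n^2\E_n\geq|w'(b)|/2>0$. This contradicts $\E_n=o(\tau_n)=o(n^{-2})$, and the proof is complete.
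\end{proof}

Since $d(r,\sigma)\leq s_r$, Theorems \ref{th:example} and \ref{th:sat} give the result announced in the introduction.

\begin{corollary}
Let $s_r$ be as in \eqref{eq:sr}. For every admissible $\sigma$ and every non-constant $f\in C([a,b])$,
\[
\limsup_{n\to\infty}n^{s_r}\|F_n^rf-f\|_\infty>0.
\]
For $\sigma=\sigma_*$, this upper limit is finite for every smooth $f$ with compact support in $(a,b)$. Moreover, for an admissible $\sigma$, a non-constant $f\in C([a,b])$ with $\|F_n^rf-f\|_\infty=o(n^{-2})$ exists if and only if $r=2$, $M_2<\infty$, $m_1\equiv0$ and $m_2\equiv7/12$.
\end{corollary}

\begin{remark}
All intermediate powers occur as saturation orders. In \eqref{eq:star}, replace the logistic function by the distribution function whose density is proportional to $(1+x^2/\lambda^2)^{-(1+s)/2}$, with $s>1$ and $\lambda>0$. As in Theorem \ref{th:example}, the resulting $\sigma$ is admissible and $m_1\equiv0$, but now $\phi(k)\asymp k^{-1-s}$. For $r\geq2$, the saturation order is $n^{-s}$ if $1<s<2$, and $n^{-2}\log n$ if $s=2$. If $r=2$ and $2<s\leq3$, choose $\lambda$ so that the density has variance $1/12$. Then $d=3$, and the saturation order is $n^{-s}$.
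\end{remark}

\end{document}
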